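# A Coupling Proof of the Guarantees for Distortion-Free Semantic Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the two main guarantees for the black-box semantic watermark of Yossef, Patashnik and Zamir: it is distortion-free, and its true-positive rate is bounded below in terms of semantic entropy. Both follow from one coupling, under which the sampler returns the candidate whose index was chosen before any candidate was generated. Distortion-freeness is then immediate. The detection bound follows, with its original hypotheses and constants, from the expected number of candidates that share a code with a fixed candidate. The proof uses no exponential race, no integration and no estimate of code occupancy. The same coupling also gives a stronger detection bound.

## 1 Introduction

A generative model that can only be sampled can still be watermarked: draw several outputs, and let a secret key decide which one to release. Yossef, Patashnik and Zamir (2026), henceforth YPZ, base this decision on a hash of each output's semantic embedding, so that the mark can survive edits. Their two main theorems say that the released output has the model's distribution on average over the key, and that it is detectable when the model's outputs are semantically diverse.

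Both theorems are easy if the candidates have distinct hash codes. Their scores are then independent, and the largest wins. The difficulty is that candidates with the same code share a score. The sampler compensates by weighting each code by its multiplicity, and YPZ analyze the resulting weighted competition between codes.

We reduce the general case to the easy one. Give every candidate its own independent uniform number, which we call a *ticket*, and build the keyed scores from the tickets. This can be done so that the scores have the required distribution and the largest ticket always wins. The winning index is then independent of the candidates, so it suffices to study one fixed candidate.

We make two contributions:

1. We derive both theorems at full strength from this coupling. The only outside facts used are Jensen's inequality and the probability that a random hyperplane separates two vectors.
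2. We strengthen the detection bound. For a fixed collision bound $q\in(0,1)$, the advantage guaranteed by YPZ tends to zero as the number of candidates grows. The new guarantee increases with that number.

## 2 Related works

Gumbel selection was introduced to watermarking by Aaronson and Kirchner (2023) and developed by Kuditipudi et al. (2024). Bahri and Wieting (2024) applied it to the multiplicities of black-box samples and proved distortion-freeness in that setting. The winning score is known to have a beta distribution given the winner (Fernandez et al., 2023; see also Li et al., 2024). Ma (2026, Proposition 1) gives a compact derivation by conditioning on the score and integrating. We use none of these results.

The only earlier proof of the detection theorem that we know is that of YPZ (their Appendix D). It bounds the probability of a hash collision. It converts this into a bound on the number of occupied codes, using a count of colliding pairs, Cauchy–Schwarz and Jensen's inequality. It then computes the law of the winning score by integration, and links that law to occupancy through two re-summations and a chord inequality. Distortion-freeness has a separate proof by the exponential-minimum identity (their Appendix C). We keep their collision bound, their chord inequality and one use of Jensen's inequality. The coupling and linearity of expectation replace all the other steps.

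The idea behind the coupling is classical. Weighted min-hashing treats an item of integer weight $n$ as $n$ independently hashed copies (Haveliwala et al., 2000; Manasse et al., 2010). The same max-stability underlies the sampling keys $u^{1/n}$ of Efraimidis and Spirakis (2006) and the Gumbel process of Maddison et al. (2014). Our observation is that here the copies can be the candidates themselves.

## 3 Preliminaries

Fix a generator $G$ and a prompt $p$, and let $P=P_G(\cdot\mid p)$ be the output distribution. An encoder $E$ maps outputs to nonzero vectors in $\mathbb R^d$. Put $z(x)=E(x)/\|E(x)\|_2$ and $d_E(x,x')=1-\langle z(x),z(x')\rangle$.

**Codes.** Draw $M$ independent uniform unit vectors $\mathcal R=(r_1,\dots,r_M)$, independently of all samples from $P$. The code of $x$ is

$$c(x)=\big(\mathbf 1\{\langle r_k,z(x)\rangle\ge0\}\big)_{k=1}^M\in\{0,1\}^M.$$

A uniform hyperplane through the origin separates two unit vectors at angle $\theta$ with probability $\theta/\pi$ (Goemans and Williamson, 1995; Charikar, 2002). Two outputs whose embeddings are at angle $\theta$ therefore share a code with probability $(1-\theta/\pi)^M$.

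**Scores.** The key assigns a score $F(c)$ to every code. As in YPZ, we work in the *ideal-PRF model*: over the random key, the scores are independent and uniform on $[0,1]$, and they are independent of $\mathcal R$ and of the samples from $P$.

**Semantic entropy.** For $\varepsilon\in[0,2]$ and independent $X,X'\sim P$, YPZ define

$$H=-\log\Pr[d_E(X,X')\le\varepsilon],\qquad q=e^{-H}+(1-e^{-H})\Big(1-\frac{\arccos(1-\varepsilon)}{\pi}\Big)^M.$$

In their notation these are $H^{E,\varepsilon}_{\mathrm{sem}}(G\mid p)$ and $q_{M,\varepsilon}(p)$.

## 4 Method

We analyze the YPZ scheme without modification.

**Generation.**

1. Draw $X_1,\dots,X_N$ independently from $P$.
2. Form the groups $I_c=\{i:c(X_i)=c\}$, of sizes $n_c$.
3. Among the codes with $n_c>0$, let $c^\star$ maximize $\log F(c)/n_c$. Ties have probability zero.
4. Return $Y=X_i$ for a uniformly random $i\in I_{c^\star}$.

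**Detection.** At threshold $\tau$, the exact-code detector accepts $y$ if $F(c(y))\ge\tau$.

Let $\mathrm{TPR}(\tau)$ be the probability that it accepts $Y$, and $\mathrm{FPR}(\tau)$ the probability that it accepts an ordinary sample from $P$. Probabilities include the randomness of the key and the hyperplanes.

## 5 Theoretical Guarantees

The first two statements are Theorems 3 and 4 of YPZ. All three hold in the ideal-PRF model for every generator, encoder and prompt.

**Theorem 1 (Distortion-free generation).** *For every $N\ge1$, the output $Y$ has distribution $P$. This remains true for any fixed choice of hyperplanes.*

**Theorem 2 (Semantic entropy and detection).** *For $N\ge2$, $\varepsilon\in[0,2]$ and $\tau\in[0,1]$, we have $\mathrm{FPR}(\tau)=1-\tau$ and*

$$\mathrm{TPR}(\tau)\ge1-\tau+\frac{1-q}{1+(N-1)q}\,(\tau-\tau^N).$$

Changing the last step of the proof gives more.

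**Proposition 3 (Harmonic-mean bound).** *For $N\ge2$, $\varepsilon\in[0,2]$ and $\tau\in(0,1)$,*

$$\mathrm{TPR}(\tau)\ge\Big(\frac{q}{1-\tau}+\frac{1-q}{1-\tau^N}\Big)^{-1}=1-\tau+\frac{1-q}{1+(N_\tau-1)q}\,(\tau-\tau^N),$$

*where $N_\tau=1+\tau+\dots+\tau^{N-1}$.*

Since $N_\tau<N$, this strictly improves Theorem 2 whenever $0<q<1$. For $N=32$, $q=0.1$ and $\tau=0.8$, the guaranteed true-positive rate rises from about $0.375$ to about $0.714$.

## 6 Organization of the Appendices

Appendix A constructs the coupling and deduces Theorem 1. Appendix B deduces Theorem 2. Appendix C proves Proposition 3 and is not needed for either theorem.

## 7 Limitations and Future Work

Like the original theorems, our statements concern one output, average over the key, and use the exact-code detector. The coupling builds the key from a single batch of candidates, so it does not describe several generations under the same key. It would be useful to have a comparable argument for key reuse, and for the boundary-aware detector that YPZ use in their experiments.

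## 8 Conclusion

Gumbel selection among sampled candidates can be realized as an unweighted lottery that ignores the candidates. This explains why the output distribution is preserved, and it reduces detection to the size of one candidate's group.

## Appendix A: Proof of Distortion-Free Generation

Let the tickets $V_1,\dots,V_N$ be independent and uniform on $(0,1)$, and independent of $\omega=(\mathcal R,X_1,\dots,X_N)$. Let $J$ be the index of the largest ticket, and let $n$ be the size of the group containing $J$.

**Lemma 4 (The largest ticket wins).** *Given $\omega$, the output and its score, $(Y,F(c(Y)))$, have the same joint distribution as $(X_J,V_J^{\,n})$.*

*Proof.* Condition on $\omega$. Give the unoccupied codes fresh uniform scores, and for each occupied code set

$$F(c)=\Big(\max_{i\in I_c}V_i\Big)^{n_c}.$$

Then $\Pr[F(c)\le t]=(t^{1/n_c})^{n_c}=t$, and different codes use different tickets. So the scores are independent and uniform whatever $\omega$ is, which is exactly the ideal-PRF model.

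Since $\log F(c)/n_c=\max_{i\in I_c}\log V_i$, step 3 selects the group containing $J$, whose score is $V_J^{\,n}$. Permuting the tickets within groups changes neither their distribution nor $F$. Given $F$, the index $J$ is therefore uniform in the selected group and can serve as the draw in step 4. ∎

**Proof of Theorem 1.** The index $J$ is independent of $\omega$, and given $\mathcal R$ each candidate has distribution $P$. Hence so does $X_J$, and by Lemma 4 so does $Y$. ∎

## Appendix B: Semantic Entropy and Detection

We bound the mean of the group size $n$ and then read off the detection rate.

**Proof of Theorem 2.** The code of an ordinary sample is independent of $F$. Its score is therefore uniform, and $\mathrm{FPR}(\tau)=1-\tau$.

*The group size.* With probability $1-e^{-H}$, the embeddings of $X_1$ and $X_2$ are at an angle greater than $\arccos(1-\varepsilon)$. Any such pair shares a code with probability at most $(1-\arccos(1-\varepsilon)/\pi)^M$. Hence $\Pr[c(X_1)=c(X_2)]\le q$.

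Given the tickets, $J$ is a fixed index. By symmetry of the candidates, the distribution of its group size does not depend on which index it is. Thus $n$ is independent of the tickets, and linearity of expectation gives

$$\mathbb E[n]=1+(N-1)\Pr[c(X_1)=c(X_2)]\le1+(N-1)q.\tag{1}$$

*The detection rate.* The largest ticket satisfies $\Pr[V_J<t]=t^N$. By Lemma 4 and the independence just shown,

$$\mathrm{TPR}(\tau)=\Pr\big[V_J\ge\tau^{1/n}\big]=1-\mathbb E\big[\tau^{N/n}\big].\tag{2}$$

The convex function $s\mapsto\tau^s$ lies below its chord on $[1,N]$:

$$\tau^s\le\tau-\frac{s-1}{N-1}\,(\tau-\tau^N).$$

Apply this at $s=N/n$, then use Jensen's inequality $\mathbb E[N/n]\ge N/\mathbb E[n]$, and then (1):

$$\mathrm{TPR}(\tau)\ \ge\ 1-\tau+\frac{N/\mathbb E[n]-1}{N-1}\,(\tau-\tau^N)\ \ge\ 1-\tau+\frac{1-q}{1+(N-1)q}\,(\tau-\tau^N).\qquad∎$$

## Appendix C: A Stronger Detection Bound

Here we apply Jensen's inequality first and a chord inequality second.

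**Proof of Proposition 3.** For $x>0$ let $h(x)=1/(1-\tau^{N/x})$. With $a=-N\log\tau>0$ and $y=a/(2x)$,

$$h'(x)=\frac{a\,e^{-a/x}}{x^2(1-e^{-a/x})^2}=\frac1a\Big(\frac{y}{\sinh y}\Big)^2.$$

As $x$ grows, $y$ decreases, and so does $\sinh(y)/y=\sum_{k\ge0}y^{2k}/(2k+1)!$. Thus $h$ is increasing and convex.

By (2), $\mathrm{TPR}(\tau)=\mathbb E[1/h(n)]$. Jensen's inequality, the chord of $h$ on $[1,N]$, and (1) give in turn

$$\frac1{\mathrm{TPR}(\tau)}\le\mathbb E[h(n)]\le h(1)+\frac{\mathbb E[n]-1}{N-1}\big(h(N)-h(1)\big)\le\frac{1-q}{1-\tau^N}+\frac{q}{1-\tau}.$$

This is the first form of the bound. Since $1-\tau^N=N_\tau(1-\tau)$, the reciprocal of the right side equals $(1-\tau^N)/(1+(N_\tau-1)q)$. Subtracting $1-\tau$ leaves $(1-q)(\tau-\tau^N)/(1+(N_\tau-1)q)$, which gives the second form. ∎
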